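# Sampling Missing Values Without Randomness: Which Nearest-Neighbor Weights Preserve the Distribution?

Claude

*Autonomous unpublished manuscript*

## Abstract

Nearest-neighbor imputation is fast, but it shrinks the distribution of the data. The F3I algorithm of Bordoloi et al. aims to repair this by repeatedly replacing the missing values of a row with a rank-weighted combination of its current neighbors. However, the law that this iteration produces is unknown, and so are the weights that would preserve the distribution. We determine both, for fixed weights on widely spaced ranks and a complete reference sample. First, we prove that the iteration converges to a Langevin diffusion, although it is deterministic and reuses a single data set. Its equilibrium is the conditional density raised to an explicit power $\beta$, which depends only on the weights and the number $F$ of features. Second, we show that $\beta\ge 2+2/F$ for all convex weights, so none of them preserves the distribution of data missing at random. Finally, we give two signed weights that preserve it for every smooth, positive, light-tailed density, and two convex weights that preserve it under Gaussian self-masking.

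## 1 Introduction

An imputed data set is usually analyzed as if it were complete, so its distribution matters as much as the accuracy of its entries. The $K$-nearest neighbor (K-NN) imputer [2] averages $K$ donors, which in large samples divides the conditional variance of a missing value by $K$. Bordoloi, Réda, Bej and Wolkenhauer [1] proposed to correct the distortion by iterating. Their algorithm F3I finds the neighbors of the *completed* row in a fixed reference set, overwrites the missing entries with a combination of these neighbors weighted by rank, and repeats. The weights are chosen in the simplex to increase an objective $G$, the gain in the log of a kernel density estimate at the imputed rows.

Imputed values can be very probable without having the right distribution. We therefore ask: *what distribution does this iteration produce, and which rank weights make it the correct one?*

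The correct distribution depends on the missingness mechanism [3]. For data missing completely at random (MCAR) or at random (MAR), it is the conditional law given the observed values. For data missing not at random (MNAR), it is a tilted version of that law. We treat the three mechanisms considered in [1], including Gaussian self-masking [4].

## 2 Related work

Hot-deck methods recover the conditional law by copying one donor that is close in the observed features [5]. The kNNSampler [6] is a recent version with error bounds, and [7] argues that imputers should be stochastic or distributional. These works do not iterate on the completed row. The guarantees in [1] concern the mean squared error and the regret for $G$, and do not identify the law of the output.

The closest mathematical results concern *random* walks on neighborhood graphs. Ting, Huang and Jordan [8] computed their limiting generators. Hashimoto, Sun and Jaakkola [9] proved that the walk on a directed K-NN graph built from a density $p$ converges to a diffusion with equilibrium proportional to $p^{2+2/F}$. Our Taylor expansion of the local moments is the same as theirs. Diffusion maps [10] adjust such exponents by renormalizing a kernel, and recent samplers build Langevin dynamics from data [11, 12]. All these processes receive fresh randomness at every step.

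Deterministic neighbor dynamics behave differently. Repeatedly averaging all $K$ neighbors is the mode-seeking mean shift [13], and the tourist walks of [14] end in cycles. Every orbit of our iteration also ends in a cycle, since the map takes finitely many values. We show that it has time to diffuse and reach equilibrium first. As in the work of Lutsko and Tóth on the random Lorentz gas [15], we reveal the environment along the orbit. The difficulty here is that each step depends on the number of points in a ball that overlaps the previous balls. We handle it by withholding one bit from every data point, an idea akin to sprinkling in percolation.

### 2.1 Contributions

Section 3 defines the iteration and attaches an exponent $\beta$ to each weight vector. Section 4 proves the diffusion limit and identifies the law of the imputed data set. To our knowledge, this is the first diffusion limit for a deterministic nearest-neighbor iteration on a fixed sample. It needs ranks spaced by $N^{O(1/F)}$, and we show that this order is necessary. Section 5 characterizes the distribution-preserving weights for each mechanism. It also shows that, in the Gaussian limit model, the data term of $G$ selects the convex weights that shrink the most.

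### 2.2 Notation

The reference set is $Z=\{z_1,\dots,z_N\}\subset\mathbb R^F$. A row has a set $M$ of missing features, its *mask*, and a set $O$ of observed features. Subscripts $M$ and $O$ denote restrictions. The *slice* of a row is the set of points that agree with it on $O$. For a norm $\|\cdot\|$, $V$ is the volume of the unit ball, $\nu$ is the uniform law on the unit sphere, and $\kappa\triangleq\int\theta_1^2\,\mathrm d\nu$.

## 3 The strided imputation iteration

Fix an integer $q$, the *stride*. For $x\in\mathbb R^F$, let $y_0(x)$ be the nearest point of $Z$. For $1\le k\le K$, let $y_k(x)$ be the $(kq)$-th nearest, with ties broken by index. Given weights $\alpha=(\alpha_0,\dots,\alpha_K)$ and an initial guess $x^0$, set

$$x^{t+1}_M=\sum_{k=0}^K\alpha_k\,y_k(x^t)_M,\qquad x^{t+1}_O=x^t_O. \tag{1}$$

For convex $\alpha$, this is the map `Impute` of [1] with $Kq$ neighbors and weights supported on the ranks $1,q,2q,\dots,Kq$. The case $K=1$ uses only the first and last neighbors, which are the two ranks favored in the experiments of [1].

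### 3.1 Theoretical assumptions

Let $c_k\triangleq k^{2/F}$ and

$$A(\alpha)\triangleq\sum_{k=1}^Kc_k\alpha_k,\qquad B(\alpha)\triangleq\sum_{k=1}^Kc_k\alpha_k^2 .$$

**Assumption 3.1** (Reference set). $F\ge3$ is fixed. The $z_i$ are independent with a positive $C^2$ density $p$, and $p(x)\le Ce^{-c\|x\|}$ for some $C,c>0$.

**Assumption 3.2** (Distance and masks). The norm is Euclidean or, as in [1], Chebyshev. Masks are nonempty proper subsets of the features. In the Chebyshev case they contain at least two features.

**Assumption 3.3** (Stride and weights). $q=\lceil N^\gamma\rceil$ with $20/(F+20)<\gamma<1$. The weights are fixed real numbers with sum $1$ and $A(\alpha)>0$. If $\gamma\le1/2$, then $\alpha_0=0$.

### 3.2 The exponent of a weight vector

The steps of (1) have length of order $\varepsilon\triangleq(q/N)^{1/F}$. With $s(x)\triangleq\kappa\,(Vp(x))^{-2/F}$, define on each slice the generator

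$$\mathcal L_\alpha\triangleq s\left(\tfrac12B(\alpha)\,\Delta_M+A(\alpha)\,\nabla_M\log p\cdot\nabla_M\right).$$

It describes a Langevin diffusion run at a position-dependent speed. Let $\pi_\beta$ be the probability density on the slice proportional to $p^\beta$. By Proposition A.1, the diffusion converges to $\pi_{\beta(\alpha)}$, where

$$\boxed{\ \beta(\alpha)\triangleq\frac2F+\frac{2\sum_{k\ge1}k^{2/F}\alpha_k}{\sum_{k\ge1}k^{2/F}\alpha_k^2}\ }$$

This exponent does not depend on the density, the mask or the norm.

## 4 Theoretical guarantees of the iteration

**Theorem 4.1** (Diffusion limit). *Under Assumptions 3.1–3.3, fix $n$ rows with pairwise distinct deterministic initial guesses, and run (1) on each with the same set $Z$. As $N\to\infty$, the paths $\tau\mapsto x_j^{\lfloor\tau/\varepsilon^2\rfloor}$, $j\le n$, converge jointly in law to independent diffusions with generator $\mathcal L_\alpha$ on their slices.*

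*For one row, the convergence also holds if $x^0$ is the K-NN imputation computed from $Z$. The diffusion then starts from the average of $K$ independent draws from $\pi_1$.*

*Proof outline.* The full proof is in Appendix B. We first reveal each reference point only up to two nearby candidate positions, and resolve the choice when a query needs it. At a new query, many unresolved points have one candidate inside the query ball and one outside. These points are not selected, but they shift the ranks of the others by a widely spread random amount. The selected neighbor is thus nearly uniform over a long block of consecutive neighbors, and all such blocks are equidistributed in direction. This gives the drift and the covariance. It also keeps the next query away from earlier ones, which renews the supply of unresolved points. ∎

Next, draw a row $x^\star$ from $p$, mask it by any mechanism, and condition on the mask satisfying Assumption 3.2. Let $\mu^\star$ be the resulting law of $x^\star$. Let $\mu^{(\beta)}$ be the law obtained by keeping $x^\star_O$ and redrawing $x^\star_M$ from $\pi_\beta$.

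**Theorem 4.2** (Law of the imputed data set). *Under Assumptions 3.1–3.3, take $n_N\to\infty$ independent such rows, independent of $Z$, and initialize their missing entries at zero. Let $\widehat\mu_{N,\tau}$ be their empirical law after $\lfloor\tau/\varepsilon^2\rfloor$ rounds. As $N\to\infty$, $\widehat\mu_{N,\tau}$ converges weakly in probability to a deterministic law $\mu_\tau$. As $\tau\to\infty$, $\mu_\tau\to\mu^{(\beta(\alpha))}$ in total variation.*

Since the convergence is in probability, the theorem describes a single typical data set. Both theorems ask for $\gamma$ of order $1/F$, and this order cannot be lowered.

**Proposition 4.3** (A polynomial stride is necessary). *Under Assumption 3.1, take the Euclidean norm, one missing feature, a deterministic initial guess, $K=1$ and $\alpha=(0,1)$. If $0<\gamma<1/(F+1)$, the conclusion of Theorem 4.1 is false.*

## 5 Choosing the weights

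We say that $\alpha$ *preserves the distribution* if $\mu^{(\beta(\alpha))}=\mu^\star$. In Gaussian self-masking, as defined in [1], $p$ is the density of $\mathcal N(\mu,\sigma^2\mathrm{Id})$, and the features are masked independently with probabilities proportional to $\exp(-(x^\star_f-\mu_f)^2/\sigma^2)$.

**Corollary 5.1** (Distribution-preserving weights). *Under Assumptions 3.1–3.3:*

1. *For MCAR and MAR data, $\alpha$ preserves the distribution if and only if $\beta(\alpha)=1$.*
2. *Every convex $\alpha$ has $\beta(\alpha)\ge2+2/F$. For Gaussian $p$, the equilibrium covariance is the conditional covariance under $p$ divided by $\beta(\alpha)$.*
3. *For Gaussian self-masking, $\alpha$ preserves the distribution if and only if $\beta(\alpha)=3$.*

For Gaussian MAR data, convex weights therefore lose more than half of the conditional variance. Uniform weights end with less than half of the variance that the K-NN guess started with. The table gives some examples.

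| Weights | $\beta$ | Preserves the distribution under |
|---|---|---|
| $\alpha_1=\dots=\alpha_K=1/K$ | $2K+2/F$ | none of the three mechanisms |
| $\alpha_1=1$ | $2+2/F$ | none of the three mechanisms |
| $\alpha_0=\frac{F-2}{3F-2},\ \alpha_1=\frac{2F}{3F-2}$ | $3$ | Gaussian self-masking |
| $\alpha_0=-\frac{F+2}{F-2},\ \alpha_1=\frac{2F}{F-2}$ | $1$ | MCAR and MAR, for every $p$ |

For large $F$, the last rule is close to reflecting the nearest neighbor through the $q$-th one. Preserving weights also exist when $\gamma\le1/2$. Indeed, along $\alpha=(0,1-a,a)$ the exponent is continuous, equals $4+2/F$ at $a=1/2$, and tends to $2/F$ as $a\to\infty$.

We finally ask which weights $G$ favors. Its data term is the increment of the log of a Gaussian kernel density estimate. Let $p=\mathcal N(\mu,\sigma^2\mathrm{Id})$, and replace the estimate by its expectation $D=\mathcal N(\mu,\sigma_D^2\mathrm{Id})$. In the limit model, a row at equilibrium under $\alpha$ that is updated with $\alpha'$ gains at the rate

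$$\Gamma(\alpha'\mid\alpha)\triangleq\int\mathcal L_{\alpha'}\log D\ \mathrm d\pi_{\beta(\alpha)}.$$

**Proposition 5.2** (The objective selects the strongest shrinkage). *Among convex weights with $\alpha_0=0$, exactly one vector $\alpha^\dagger$ maximizes $\Gamma(\cdot\mid\alpha^\dagger)$. It is the maximizer of $\beta$. With $S_\pm\triangleq\sum_{k\le K}c_k^{\pm1}$,*

$$\alpha^\dagger_k\propto S_+^{-1/2}+S_-^{-1/2}c_k^{-1},\qquad\beta(\alpha^\dagger)=\frac2F+K+\sqrt{S_+S_-}\ \ge\ 2K+\frac2F .$$

Theorem 4.2, Corollary 5.1 and both propositions are proved in Appendix C.

## 6 Limitations

Our results have three limitations. First, we analyze the update of F3I with fixed sparse weights and a complete reference sample from $p$, such as the complete rows under MCAR. The full algorithm learns its weights, stops early and keeps imputed rows in its reference set. In particular, Proposition 5.2 concerns the limit model and not the finite-sample learner. Second, the results are asymptotic in fixed dimension, and $\varepsilon$ decreases slowly when $F$ is large. We report no experiments and claim no statistical advantage over hot-deck methods. Third, the constant $20$ is not optimized, and the proof does not cover the Chebyshev norm with a single missing feature.

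## 7 Discussion

Iterated nearest-neighbor imputation on widely spaced ranks is a sampler whose noise comes from the reference data. Its drift is linear in the weights and its variance is quadratic. On the simplex $\alpha_k^2\le\alpha_k$, so the noise is always too weak to sample the conditional law. Extrapolating past a neighbor restores the balance.

Two questions remain. One is the exact threshold for the stride. The other is whether weights with $\beta=1$ stay consistent when the reference set is itself re-imputed at each round.

## A Properties of the limiting diffusion

**Proposition A.1** (Ergodicity). *On each slice, the diffusion with generator $\mathcal L_\alpha$ is unique in law and does not explode. From every starting point, its law converges to $\pi_{\beta(\alpha)}$ in total variation.*

*Proof.* The coefficients are locally Lipschitz, which gives uniqueness up to explosion. Up to a constant factor,

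$$\mathcal L_\alpha\varphi=p^{-\beta}\operatorname{div}_M\big(p^{2A/B}\nabla_M\varphi\big).$$

The diffusion is therefore symmetric for $\pi_\beta$, with Dirichlet form proportional to $\int|\nabla_M\varphi|^2p^{2A/B}$.

A Dirichlet form is recurrent, hence conservative, if its domain contains functions that tend to $1$ with energies tending to $0$ [16, Section 1.6]. Since $A>0$, $p^{2A/B}$ is integrable on the slice. Smooth cutoffs at radius $R$ thus have energy $O(R^{-2})$, so the form is conservative and $\pi_\beta$ is invariant.

Local ellipticity gives positive continuous transition densities and extends non-explosion to every starting point. By Doob's theorem [17], a Markov process with an invariant probability and mutually equivalent transition laws converges to that probability in total variation from every point. ∎

## B Proof of the diffusion limit

### B.1 Scales and definitions

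Fix a horizon $\tau_0$ and a closed ball $\Lambda\subset\mathbb R^F$, and take $N$ large. Constants $c,C>0$ and $o(\cdot)$ terms may depend on $p,\alpha,\gamma,n,\tau_0,\Lambda$, and are uniform in the round and in $x\in\Lambda$. Let $P$ be the law with density $p$, and set

$$L=\ln N,\quad d=\frac{\varepsilon^7}{L},\quad\delta=\frac{\varepsilon^9}{L^2},\quad w=\frac{\varepsilon L}{\sqrt q},\quad w_0=\Big(\frac{L^2}N\Big)^{1/F},\quad Q=\frac{q\delta}{\varepsilon}.$$

By Assumption 3.3, $q\varepsilon^{20}$ grows as a positive power of $N$. Together with $F\ge3$ and the condition on $\alpha_0$, this gives

$$w\ll\delta\ll d\ll\varepsilon,\qquad\sqrt Q\ge\varepsilon^{-6}L^2,\qquad1/N\le\varepsilon^3,\qquad\alpha_0w_0=o(\varepsilon^2).\tag{2}$$

**Queries.** A *query* is a pair $(x,k)$ with $1\le k\le K$. Its radius $\rho_k(x)$ is that of the ball around $x$ with $P$-measure $kq/N$, so

$$\kappa\rho_k(x)^2=\varepsilon^2c_ks(x)(1+o(1)).\tag{3}$$

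Put $g_{x,k}(y)=\|y-x\|-\rho_k(x)$. The *shell* of the query is $\{|g_{x,k}|\le w\}$. We order the reference points in the shell by distance to $x$, then by index. A *block* is a set of consecutive points in this order.

**Hidden bits.** Let $v=(1,\dots,1)/\|(1,\dots,1)\|$ and $u_i=z_i+\zeta_i\delta v$, where the $\zeta_i$ are independent fair signs used only in the proof. Given all the $u_i$, the points $z_i$ are independent. Each equals one of its two *candidates* $u_i\pm\delta v$, with probabilities proportional to $p(u_i\pm\delta v)$. These probabilities lie in $[1/3,2/3]$ when $u_i$ is within distance $1$ of $\Lambda$.

A query *touches* $i$ if $|g_{x,k}(u_i)|\le2\delta$. If it does not, both candidates lie off the shell and on the same side of it. The index $i$ is a *coin* of the query if one candidate has $g_{x,k}<-w$ and the other has $g_{x,k}>w$. A coin is touched, and it never lies in the shell.

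**Separation.** The *$f$-levels* of a query $(x,k)$ are the two numbers $x_f\pm\rho_k(x)$. A point $x$ with mask $M$ is *separated* from a family of queries if some $f\in M$ satisfies

$$|x_f-(a+a')/2|>d$$

for all $f$-levels $a,a'$ of queries in the family. The two levels may come from different queries.

**Slabs.** Fix $k_*\ge1$ with $\alpha_{k_*}\ne0$. For the Euclidean norm, let $H_{f,a}=\{y:|y_f-a|\le d/|\alpha_{k_*}|\}$. For the Chebyshev norm and a query centered at $x$, we add to this definition the condition $|y_f-x_f|\le\max_{f'\ne f}|y_{f'}-x_{f'}|$.

Appendix D constructs an event $\mathcal E$ of probability at least $1-1/N$. On $\mathcal E$, all blocks are equidistributed (Technical lemma 2) and separated queries have many untouched coins (Technical lemma 3).

### B.2 Revealing the data along the orbit

For deterministic initial guesses, let $\mathcal F_0$ be generated by the $u_i$.

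For the K-NN guess, let $U$ be the cylinder of points whose observed features are closest to $x_O$, with $P(U)=L/N$. We add to $\mathcal F_0$ every $z_i$ that has a candidate in $U$. The expected number of these indices within distance $1$ of $\Lambda$ is $O(L)$, so there are at most $L^2$ of them with probability $1-o(1)$. With probability $1-o(1)$, $U$ also contains the $K$ donors, and then $\mathcal F_0$ determines $x^0$. Otherwise we start from a fixed point of the slice.

Given the observed features of all reference points, the donors' missing parts are independent with densities $p(\cdot\mid z_{i,O})$. The donors' observed parts tend to $x_O$ in probability, so these densities tend to $\pi_1$ in $L^1$ by dominated convergence. This gives the stated initial law.

In round $t$, the queries are $(x_j^t,k)$ for $j\le n$ and $1\le k\le K$. We obtain $\mathcal F_{t+1}$ from $\mathcal F_t$ by revealing every $z_i$ that is touched by one of these queries or has a candidate within $w_0$ of some $x^t_j$. This set of indices is $\mathcal F_t$-measurable. By induction, the unrevealed points remain independent given $\mathcal F_t$, with their original two-point laws.

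For a query $(x,k)$, put

$$J=kq-\#\{i:g_{x,k}(z_i)<-w\}.$$

If the shell has a $J$-th point, that point is $y_k(x)$, and we set $\xi_{x,k}=y_k(x)-x$. Otherwise we declare a *miss* and set $\xi_{x,k}=0$. Likewise, we set $\xi_{x,0}=y_0(x)-x$ if $\|y_0(x)-x\|\le w_0$, and otherwise declare a miss and set $\xi_{x,0}=0$. Each row moves by $\sum_k\alpha_k(\xi_{x,k})_M$. This move is $\mathcal F_{t+1}$-measurable, and it agrees with (1) if there is no miss.

A coin of a query in round $t$ is *private* if it has not been revealed before and that query is the only reason to reveal it now. Let $c_*$ be the constant of Technical lemma 3. Round $t\le\tau_0/\varepsilon^2$ is *regular* if:

- all earlier rounds were regular and had no miss;
- every $x^t_j$ lies in $\Lambda$;
- each of its queries has at least $c_*Q/2$ private coins.

This event belongs to $\mathcal F_t$.

### B.3 One regular round

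Let $\mathcal G_t$ be generated by $\mathcal F_t$ and all the $z_i$ except the private coins of round $t$. A private coin lies in no shell of this round, and it cannot affect $J$ for any other query. Hence $\mathcal G_t$ determines the points in each shell and the vectors $\xi_{x,0}$. Given $\mathcal G_t$, the variables $J$ of the different queries are independent.

Each $J$ is a constant minus a sum of at least $c_*Q/2$ independent Bernoulli variables with parameters in $[1/3,2/3]$. Its mass function $\omega$ is log-concave, being a convolution of log-concave sequences. Each summand has a characteristic function bounded in modulus by $e^{-c\theta^2}$ on $[-\pi,\pi]$. Fourier inversion and (2) give

$$\omega_{\max}\le C/\sqrt Q\le C\varepsilon^6/L^2.$$

Write $y_{(1)},y_{(2)},\dots$ for the points in the shell. By log-concavity, $I_\lambda=\{y_{(r)}:\omega(r)>\lambda\}$ is a block. For any function $\psi$,

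$$\sum_r\omega(r)\psi(y_{(r)})=\int_0^{\omega_{\max}}\sum_{y\in I_\lambda}\psi(y)\,\mathrm d\lambda.\tag{4}$$

Moreover, $\int|I_\lambda|\,\mathrm d\lambda\le1$, and so $\int|I_\lambda|^{1/2}\mathrm d\lambda\le\omega_{\max}^{1/2}$ by Cauchy–Schwarz.

Let $W_t\in\mathcal G_t$ be the event that the block bounds (9)–(11) of Technical lemma 2 hold in every shell of round $t$. Put

$$e_t=\mathbf 1_{W_t^c}+\mathbb P(\text{a miss in round }t\mid\mathcal G_t).$$

On $\mathcal E$, a regular round satisfies $W_t$ and has no miss. Thus $\mathbb E[e_t\mathbf 1_{t\text{ regular}}]\le2/N\le2\varepsilon^3$. We always have $\|\xi_{x,k}\|\le C\varepsilon$, so inserting (9)–(11) into (4) gives, for $k\ge1$,

$$\big\|\mathbb E[\xi_{x,k}\mid\mathcal G_t]-\varepsilon^2c_ks(x)\nabla\log p(x)\big\|\le o(\varepsilon^2)+C\varepsilon e_t,\tag{5}$$

$$\big\|\mathbb E[\xi_{x,k}\xi_{x,k}^\top\mid\mathcal G_t]-\varepsilon^2c_ks(x)\mathrm{Id}\big\|\le o(\varepsilon^2)+C\varepsilon^2e_t,\tag{6}$$

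$$\mathbb P\big(\text{this query has no miss and }y_k(x)\in H_{f,a}\mid\mathcal G_t\big)\le C\varepsilon^6/L\quad\text{on }W_t.\tag{7}$$

Stack the missing coordinates of the $n$ rows into a vector $X^t$. Let $b$ have blocks $A\,s(x_j)\nabla_M\log p(x_j)$, and let $\Sigma$ be block diagonal with blocks $B\,s(x_j)\mathrm{Id}$.

By conditional independence and (5), the mixed second moment of two different queries is $O(\varepsilon^4+\varepsilon^2e_t)$. By (2), the terms $\alpha_0\xi_{x,0}$ are $o(\varepsilon^2)$. Averaging (5) and (6) given $\mathcal F_t$, we obtain

$$\mathbb E\Big[\mathbf 1_{t\text{ regular}}\Big(\big\|\mathbb E[X^{t+1}-X^t\mid\mathcal F_t]-\varepsilon^2b(X^t)\big\|+\big\|\operatorname{Cov}(X^{t+1}\mid\mathcal F_t)-\varepsilon^2\Sigma(X^t)\big\|\Big)\Big]=o(\varepsilon^2).\tag{8}$$

### B.4 Regularity persists

Fix a regular round $t$ and a row $j$. Consider the family made of all queries of rounds up to $t$ and the queries of the other rows in round $t+1$. Condition on $\mathcal G_t$ and on every $J$ of round $t$ except that of $(x_j^t,k_*)$. The family is then fixed, and (7) still holds for this query.

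Write $y=y_{k_*}(x^t_j)$. If there is no miss, each missing coordinate $f$ of $x_j^{t+1}$ equals a constant plus $\alpha_{k_*}y_f$. The family has $O(\varepsilon^{-2})$ levels and hence $O(\varepsilon^{-4})$ midpoints of levels. If $x^{t+1}_j$ is not separated from it, then for *every* missing $f$, the coordinate $y_f$ lies within $d/|\alpha_{k_*}|$ of one of $O(\varepsilon^{-4})$ fixed numbers.

It follows that $y$ lies in one of $O(\varepsilon^{-4})$ fixed slabs $H_{f,a}$. This is immediate in the Euclidean case. In the Chebyshev case, take two missing features. The one with the smaller value of $|y_f-x^t_{j,f}|$ satisfies the extra condition in the definition of the slabs.

By (7), the probability that round $t$ is regular, has no miss and produces a non-separated point is at most $C\varepsilon^2/L+1/N$. Summed over the $O(\varepsilon^{-2})$ rounds, this is $o(1)$.

Now suppose that $\mathcal E$ holds and that all new points are separated and lie in $\Lambda$. Technical lemma 3 gives each new query $c_*Q$ coins that no other current or earlier query touches. By Technical lemma 1, only $O(L^2\varepsilon^{-2})=o(Q)$ indices have a candidate within $w_0$ of a current or earlier point of an orbit. At most $L^2$ more were revealed in $\mathcal F_0$, outside an event of probability $o(1)$. Each query therefore keeps $c_*Q/2$ private coins.

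The same holds in round $0$. There we apply the lemma with the empty family, because the other rows start at a fixed positive distance. We conclude that, with probability $1-o(1)$, all rounds are regular and have no miss until a row leaves $\Lambda$ or the horizon is reached.

### B.5 Passing to the limit

Let $\widetilde X^t$ follow the moves above during regular rounds. From the first non-regular round on, let it move by $\varepsilon^2b+\varepsilon\Sigma^{1/2}\chi^t$, where the $\chi^t$ are fresh vectors of independent fair signs.

We use the following criterion [18, Theorem 7.4.1]. Suppose that the martingale problem for continuous coefficients $(b,\Sigma)$ is well posed and that the initial laws converge. A sequence of processes then converges in law to its solution if, up to any fixed time and the exit from any ball:

- the largest jumps of the process and of its compensator tend to $0$ in $L^2$, and the largest jump of its predictable covariance tends to $0$ in $L^1$;
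- the compensator and the predictable covariance differ from $\int b$ and $\int\Sigma$ by terms that tend to $0$ uniformly in probability.

We apply this to $\tau\mapsto\widetilde X^{\lfloor\tau/\varepsilon^2\rfloor}$. Proposition A.1 gives well-posedness, and the solution consists of independent diffusions with generator $\mathcal L_\alpha$. The jumps are $O(\varepsilon)$ on bounded sets. The second condition follows by summing (8) over $O(\varepsilon^{-2})$ rounds, since the auxiliary moves have exactly the required moments.

Hence $\widetilde X$ converges to the diffusion. By Section B.4, it agrees with the true orbit up to time $\tau_0$, unless it leaves $\Lambda$ or an event of probability $o(1)$ occurs. The diffusion does not explode, so the upper limit of the exit probability tends to $0$ as $\Lambda$ grows. Since $\tau_0$ is arbitrary, Theorem 4.1 follows. ∎

## C Proofs of the remaining results

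**Proof of Theorem 4.2.** Let $\mu_\tau$ be the law at time $\tau$ of the diffusion started from a zero-filled row. Two independent zero-filled rows are almost surely distinct, because each has an observed coordinate with a density.

Let $\varphi$ be bounded and continuous, and let $t=\lfloor\tau/\varepsilon^2\rfloor$. Condition on the rows and apply Theorem 4.1 with $n=1$ and $n=2$. By dominated convergence,

$$\mathbb E\,\varphi(x_1^t)\to\int\varphi\,\mathrm d\mu_\tau,\qquad\mathbb E\,\varphi(x_1^t)\varphi(x_2^t)\to\Big(\int\varphi\,\mathrm d\mu_\tau\Big)^2.$$

The rows are exchangeable, so $\int\varphi\,\mathrm d\widehat\mu_{N,\tau}\to\int\varphi\,\mathrm d\mu_\tau$ in $L^2$. The limit in $\tau$ follows from Proposition A.1 and dominated convergence. ∎

**Proof of Proposition 4.3.** Consider the segment of the slice within distance $2$ of $x^0$. Technical lemma 1 holds for any $\gamma>0$. On its event, every $x$ in the segment satisfies $\|y_1(x)-x\|\le C\varepsilon$, and at most $C(q/\varepsilon+L)$ reference points lie that close to the segment. This number is $o(\varepsilon^{-2})$, because $q\varepsilon\to0$ when $\gamma<1/(F+1)$.

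Each iterate copies the missing coordinate of one of these points. So the orbit either leaves the segment within $o(\varepsilon^{-2})$ rounds, or repeats a value and never leaves. With positive probability, however, the diffusion stays at distance less than $1$ from $x^0$ until time $1$ and is at distance more than $3$ at time $2$. This rules out convergence in law. ∎

**Proof of Corollary 5.1.** Given the mask and the observed values, $x^\star_M$ has law $\pi_{\beta^\star}$ for some $\beta^\star$. Under MCAR and MAR, the probability of the mask is constant on the slice, so $\beta^\star=1$. Under self-masking it is proportional to $p^2$ on the slice, so $\beta^\star=3$. In each case $\mu^\star=\mu^{(\beta^\star)}$.

On each slice, $\beta\mapsto\int\log p\,\mathrm d\pi_\beta$ is strictly increasing, since its derivative is the variance of the nonconstant function $\log p$. Also, $\log p$ is $\mu^\star$-integrable, because $\mu^\star\le CP$ and $p|\log p|\le C\sqrt p$. So $\mu^{(\beta)}$ and $\mu^\star$ give different means to $\log p$ whenever $\beta\neq\beta^\star$. This proves items 1 and 3.

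For item 2, $\alpha_k^2\le\alpha_k$ gives $B\le A$. Raising a Gaussian density to the power $\beta$ divides its covariance by $\beta$. ∎

**Proof of Proposition 5.2.** Write $A',B'$ for $A(\alpha'),B(\alpha')$. Then

$$\mathcal L_{\alpha'}\log D=\frac{s}{\sigma_D^2}\Big(A'\,\frac{\|x_M-\mu_M\|_2^2}{\sigma^2}-\frac{B'|M|}2\Big).$$

The measure $s\,\pi_{\beta(\alpha)}$ is proportional to $p^{2A/B}$, which is Gaussian with variance $\sigma^2B/(2A)$ in each coordinate. Hence $\Gamma(\alpha'\mid\alpha)=C_\alpha(A'B/A-B')$ with $C_\alpha>0$. This vanishes at $\alpha'=\alpha$. It is nonpositive for all $\alpha'$ exactly when $\alpha$ maximizes $A/B$, and so maximizes $\beta$.

Put $h=(\sqrt{c_k}\,\alpha_k)_k$ and $e_\pm=(c_k^{\pm1/2})_k$. Since $\langle h,e_-\rangle=1$,

$$\frac AB=\frac{\langle h,e_+\rangle\langle h,e_-\rangle}{\|h\|_2^2}.$$

This is the Rayleigh quotient of $(e_+e_-^\top+e_-e_+^\top)/2$. The largest eigenvalue of this matrix is simple and equals $(K+\sqrt{S_+S_-})/2$. Its eigenvector $e_+/\sqrt{S_+}+e_-/\sqrt{S_-}$ is positive and gives $\alpha^\dagger$. Finally, $S_+S_-\ge K^2$ by Cauchy–Schwarz. ∎

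## D Technical lemmas

Let $\mathcal A$ be the class of Boolean combinations of at most $100F^2$ polynomial inequalities of degree at most $2$ on $\mathbb R^F$. Every set in which we count points below belongs to $\mathcal A$.

**Technical lemma 1** (Uniform counts). *There is an event $\mathcal E$ of probability at least $1-1/N$ on which the following holds. For each of the samples $(z_i)$ and $(u_i)$, and every $H\in\mathcal A$, the number $\#H$ of sample points in $H$ satisfies*

$$|\#H-\mathbb E\#H|\le C\big(\sqrt{L\,\mathbb E\#H}+L\big).$$

*Proof.* Each sample is i.i.d., and $\mathcal A$ has finite VC dimension. By the relative deviation inequalities of Vapnik and Chervonenkis [19, Section 5.1], with probability at least $1-1/(2N)$, every $H\in\mathcal A$ satisfies

$$|\#H-\mathbb E\#H|\le C\sqrt{L\max(\#H,\mathbb E\#H)}.$$

Solving for $\#H$ and taking a union over the two samples gives the claim. ∎

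**Technical lemma 2** (Equidistribution of blocks). *On $\mathcal E$, for every $x\in\Lambda$ and $1\le k\le K$, the point $y_k(x)$ lies in the shell of $(x,k)$, and $\|y_0(x)-x\|\le w_0$. Every block $I$ of that shell satisfies, for all $f$ and $a$,*

$$\Big\|\sum_{y\in I}\big[(y-x)-\varepsilon^2c_ks(x)\nabla\log p(x)\big]\Big\|\le o(\varepsilon^2)|I|+C\varepsilon\sqrt{L|I|},\tag{9}$$

$$\Big\|\sum_{y\in I}\big[(y-x)(y-x)^\top-\varepsilon^2c_ks(x)\mathrm{Id}\big]\Big\|\le o(\varepsilon^2)|I|+C\varepsilon^2\sqrt{L|I|},\tag{10}$$

$$|I\cap H_{f,a}|\le C(d/\varepsilon)|I|+CL.\tag{11}$$

*Proof.* Changing the radius $\rho_k(x)$ by $w$ changes the expected count of the ball by at least $cqw/\varepsilon=cL\sqrt q$. This exceeds the error in Technical lemma 1, so $y_k(x)$ lies in the shell. The ball of radius $w_0$ has expected count at least $cL^2$, so it contains a reference point.

Under $P$ conditioned on $\|y-x\|=R$, we have $y=x+R\theta$, where $\theta$ has density

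$$1+R\,\theta\cdot\nabla\log p(x)+O(R^2)$$

with respect to $\nu$. By symmetry of $\nu$, the first two moments of $y-x$ are $\kappa R^2\nabla\log p(x)+O(R^3)$ and $\kappa R^2\mathrm{Id}+O(R^3)$. By (3), the brackets in (9) and (10) have conditional mean $o(\varepsilon^2)$ at every radius in the shell.

The conditional probability of $H_{f,a}$ is at most $Cd/\varepsilon$. On the Euclidean sphere, this holds because $\theta_f$ has a bounded density when $F\ge3$. On the cube, the extra condition excludes the two faces orthogonal to feature $f$ up to a null set, and $\theta_f$ is uniform on each of the other faces.

The three bounds are trivial if $|I|\le L$. Otherwise, let $S$ be the closed sub-shell between the first and last radii of $I$. The points of $Z\cap S$ outside $I$ lie on two null spheres, so there are at most $CL$ of them. Technical lemma 1 then gives $NP(S)\le C|I|$. Applying it to $S\cap H_{f,a}$ gives (11).

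Finally, let $\psi$ be an entry of either bracket. Apply Technical lemma 1 to $S\cap\{\psi>\lambda\}$ and $S\cap\{\psi<-\lambda\}$, and integrate over $\lambda>0$. This yields

$$\Big|\sum_{y\in I}\psi(y)-N\int_S\psi\,\mathrm dP\Big|\le C\sup_S|\psi|\,\sqrt{L|I|}.$$

Since $N\int_S\psi\,\mathrm dP=o(\varepsilon^2)|I|$, we obtain (9) and (10). ∎

**Technical lemma 3** (Separated queries have many coins). *There is $c_*>0$ such that the following holds on $\mathcal E$. Let $x\in\Lambda$ be separated from a family of $O(\varepsilon^{-2})$ queries centered in $\Lambda$. Then each query $(x,k)$ has at least $c_*Q$ coins that are touched neither by the family nor by any $(x,l)$ with $l\ne k$.*

*Proof.* The radii $\rho_l(x)$ differ from one another by at least $c\varepsilon\gg\delta$, so the queries $(x,l)$ touch no coin of $(x,k)$. Write $g=g_{x,k}$ and $\rho=\rho_k(x)$. We construct a set $\Pi\in\mathcal A$ with three properties:

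1. every $i$ with $u_i\in\Pi$ is a coin;
2. the volume of $\Pi$ is of order $\delta\varepsilon^{F-1}$;
3. for each query $(x',l)$ of the family, the zone $\{|g_{x',l}|\le2\delta\}$ covers a fraction at most $C\delta/d$ of $\Pi$.

This suffices. By Technical lemma 1, $\Pi$ contains at least $cN\delta\varepsilon^{F-1}=cQ$ of the $u_i$. The family touches at most $C\varepsilon^{-2}(Q\delta/d+L)=o(Q)$ of them, since $\delta/d=\varepsilon^2/L$.

*Euclidean norm.* Take

$$\Pi=\{u:|g(u)|\le\delta/4,\ \langle u-x,v\rangle\ge\|u-x\|/2\}.$$

Property 2 is clear. For $u=x+R\theta\in\Pi$, we have $g(u\pm\delta v)=g(u)\pm\delta\langle\theta,v\rangle+O(\delta^2/\varepsilon)$. Since $w\ll\delta$, this gives property 1.

Separation implies $\|x-x'\|>d$, because $x'_f$ is the midpoint of two $f$-levels. If $u$ is in the zone of $(x',l)$, then

$$\big|R^2+2R\langle\theta,x-x'\rangle+\|x-x'\|^2-\rho_l(x')^2\big|\le C\varepsilon\delta .$$

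For each $R$, this confines the component of $\theta$ along $x-x'$ to an interval of length $C\delta/d$. That component has a bounded density, which gives property 3.

*Chebyshev norm.* Let $f$ be the feature given by separation. One of the numbers $x_f\pm\rho$ is farther than $d$ from every $f$-level of the family, since otherwise $x_f$ would be within $d$ of a midpoint. Call this number $a_*$, and take

$$\Pi=\{u:|u_f-a_*|\le\delta/4,\ |u_{f'}-x_{f'}|\le\rho/2\text{ for all }f'\ne f\}.$$

Property 2 is clear. For both candidates, the distance to $x$ is attained in feature $f$. The two values of $g$ have opposite signs and size at least $3\delta/4$, which gives property 1.

A point in the zone of $(x',l)$ has some coordinate $f'$ within $2\delta$ of an $f'$-level of that query. On $\Pi$ this is impossible for $f'=f$, because $d>3\delta$. Each $f'\ne f$ accounts for a fraction at most $C\delta/\varepsilon\le C\delta/d$ of $\Pi$, which gives property 3. ∎
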